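# Negative Dependence Characterizes the File Mappings That Interleave at the Hypercuboid Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing (CDC) maps each file at several nodes so that the Shuffle phase can use coded multicasts. The hypercuboid design of Woolsey, Chen and Ji builds a heterogeneous CDC network by interleaving hypercubes, that is, by taking the Cartesian product of their file mappings. We ask which mappings can take the place of the hypercubes. Call a mapping *negatively dependent* if, for a random file, the event that a given node maps it is nonpositively correlated with every monotone event about the other nodes. Consider a mapping that stores all files equally often, and zero-error shuffles of arbitrarily divisible intermediate values. If the mapping is negatively dependent, any two or more interleaved copies attain the load given by the hypercuboid formula. If it is not, sufficiently many copies exceed that load by a constant factor, for every function assignment and every shuffle, linear or not. Among negatively dependent mappings with its storage profile and replication, the hypercuboid alone has the fewest files. An approximate form of negative dependence is also necessary in large networks without product structure. This holds when storage fractions are bounded away from 0 and 1, each storage class holds a fixed number of copies of every file, and functions are assigned by the hypercuboid rule.

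**Index Terms.** Coded distributed computing, communication load, heterogeneity, Cartesian product, negative dependence, index coding.

## I. Introduction

In MapReduce [1], nodes compute intermediate values (IVs) from their files, exchange them, and reduce them to outputs. Li *et al.* [2] showed that mapping each file at $r$ nodes can cut the exchanged traffic by a factor of $r$. Their design uses one batch of files for every set of $r$ nodes.

Woolsey, Chen and Ji [3] instead place the files at the points of a lattice and let each node map a hyperplane. Homogeneous networks of this kind (hypercubes) are interleaved into a heterogeneous one (a hypercuboid), and nodes with more storage receive more functions. The coding gain is $r-1$, where $r$ counts the copies in all the interleaved networks together. It is natural to ask which property of the lattice makes the gains combine in this way.

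Several works are close to this question. Konstantinidis and Ramamoorthy [4] obtained gain $r-1$ from resolvable designs. Xu and Tao [5] combined a semi-random mapping with unequal function assignments, and Wang and Wu [6] designed shuffles for preset mappings. Closest to ours is the work of Wang, Cheng, Wan and Caire [7] on coded caching. They gave a "star row" condition on a placement delivery array that suffices for its Cartesian powers to keep the same load. Li, Cheng and Wu [8] applied such products to CDC with arriving clusters, and proved constant-factor guarantees among one-shot schemes.

These works construct schemes, but do not identify the mappings whose products must fail. The usual converses are the counting bound of [2], [9] and the permutation bound of [10] and [3, Theorem 4]. We will see that these bounds do not settle the question either.

Our contributions, in the model of Section II, are the following.

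- First, we extend the hypercuboid load to every negatively dependent mapping with exactly $r\ge2$ copies of each file. The spanning trees of a bridgeless graph give an example.
- Second, we prove a converse against all shuffles. A fixed mapping with equally many copies of each file attains the hypercuboid load under repeated interleaving if and only if it is negatively dependent. This condition can be tested by maximum flow. For balanced mappings with the hypercuboid function assignment, we also prove an approximate converse that needs no product structure.
- Third, we show that a negatively dependent mapping with storage fractions $\mu_k$ needs at least $\prod_k\mu_k^{-\mu_k}$ files. When all files have equally many copies, only hypercuboids meet this bound.

Section II gives the model. Section III treats a single network, and Section IV treats interleaved networks. Section V compares the results with known designs and bounds, and Section VI concludes. The proofs are in the appendices.

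*Notation Convention.* We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for XOR. The symbol $|\cdot|$ denotes the size of a set or the sum of the entries of a nonnegative vector.

## II. Network Model and Problem Formulation

We use the model of [2], [3], with $K$ nodes, $N$ files and $Q$ functions. Each function has one $T$-bit IV per file and is reduced at exactly one node.

A *file mapping* $G$ gives node $k$ a set $\mathcal M_k\subseteq[N]$. The *node group* of file $f$ is $\mathcal T_f=\{k:f\in\mathcal M_k\}$, and $\mathcal T$ is the node group of a uniformly random file. We assume that node groups are nonempty and that $\mu_k=|\mathcal M_k|/N$ lies in $(0,1)$. The mapping is *$r$-uniform* if all node groups have size $r$.

A *function assignment* is a nonzero vector $\omega$ of nonnegative rationals. Node $k$ reduces the fraction $\omega_k/|\omega|$ of the functions. Their IVs from file $f$ form a *block* $V_{k,f}$ of $\omega_kn$ bits, where $n=QT/|\omega|$ may be arbitrarily large. Node $k$ knows $Z_k$ and requests $W_k$, where
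$$Z_k=(V_{j,f}:j\in[K],\ f\in\mathcal M_k),\qquad W_k=(V_{k,f}:f\notin\mathcal M_k).$$
Each node broadcasts a function of what it knows, and decoding must succeed for all values of the blocks. Entropies refer to independent uniform blocks.

**Definition 1.** The load $L(G,\omega)$ is the infimum, over $n$ and all shuffles, of the number of broadcast bits divided by $QNT$. We set $L^*(G)=\inf_\omega L(G,\omega)$.

The *interleaving* $G_1\times\dots\times G_P$ of mappings on disjoint node sets has one file for each tuple $x=(x_1,\dots,x_P)$ of their files. A node of $G_p$ maps $x$ if it maps $x_p$. We write $G^P$ for $P$ interleaved copies of $G$. A *hypercuboid* is an interleaving of $r$ mappings, the $i$th of which divides its files evenly among $m_i$ nodes. We also use this name when every file is repeated equally often.

For an $r$-uniform mapping with $r\ge2$, put
$$\gamma_k=\frac{\mu_k}{1-\mu_k},\qquad \Gamma=\sum_k\gamma_k,\qquad L_{\rm c}(G)=\frac{r}{r-1}\cdot\frac1\Gamma. \tag{1}$$
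We use $\gamma_k$ and $\Gamma$ for other mappings as well. On a hypercuboid, $\gamma$ is Function Assignment 2 of [3], and $L_{\rm c}$ is the load of [3, Theorem 3]. We therefore call $L_{\rm c}(G)$ the *hypercuboid load*.

Under $\gamma$, the uncoded load is $\sum_k\gamma_k(1-\mu_k)/\Gamma=r/\Gamma$. The counting bound [9, Theorem 1] charges $1/r$ for each bit known at $r$ nodes and requested by one other node. It gives $L(G,\gamma)\ge1/\Gamma$. Thus $L_{\rm c}$ is within a factor $r/(r-1)$ of the best possible load for this assignment.

## III. Negative Dependence Computing Approach

### A. Spanning Tree Example

Take a 4-cycle with edges $1,2,3,4$ and add a chord $5$, so that the triangles are $125$ and $345$. The nodes are the five edges, and the files are the eight spanning trees. Each node maps the trees that contain it, so $r=3$.

Here $\mu_1=\dots=\mu_4=5/8$ and $\mu_5=1/2$, a profile that no hypercuboid has. Following (1), we give five functions to each of nodes $1,\dots,4$ and three to node $5$.

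Node 1 requests five IVs from each of the files $235$, $245$ and $234$. It distributes them among its node groups as follows.

| Node group | 135 | 145 | 134 | 123 | 124 |
|---|---|---|---|---|---|
| IVs from file 235 | 3 | | | 2 | |
| IVs from file 245 | | 3 | | | 2 |
| IVs from file 234 | | | 3 | 1 | 1 |

Each group receives three IVs, all known to its other two members. Nodes $2,3,4$ are symmetric to node 1. Node 5 assigns its requests from files $123,134,124,234$ to groups $135,145,245,235$, respectively.

Within a group, each request is cut in half, and each member sends one XOR of two halves. The load is $8\cdot3\cdot\frac32/(23\cdot8)=9/46$. This equals (1), since $\Gamma=23/3$.

### B. General Scheme

A *monotone event for node $k$* is an event
$$\mathcal A=\{\mathcal T\supseteq S_i\text{ for some }i\in[c]\},\qquad S_1,\dots,S_c\subseteq[K]\setminus k.$$
Its *size* is $\sigma=\sum_i|S_i|$. Define
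$$\delta(k,\mathcal A)=\Pr(\mathcal A\mid k\in\mathcal T)-\Pr(\mathcal A\mid k\notin\mathcal T).$$

**Definition 2.** A mapping is *negatively dependent* if $\delta(k,\mathcal A)\le0$ for all $k$ and $\mathcal A$.

This notion is known as negative dependence through stochastic ordering [11], negative relation [12] and weak negative regression [13].

**Request Matching:** For each node $k$, choose rationals $\pi_k(e,f)\ge0$, for $e\notin\mathcal M_k$ and $f\in\mathcal M_k$, such that
$$\sum_f\pi_k(e,f)=\gamma_k,\qquad\sum_e\pi_k(e,f)=1,\qquad \pi_k(e,f)>0\ \Rightarrow\ \mathcal T_f\setminus k\subseteq\mathcal T_e. \tag{2}$$
Use the assignment $\gamma$, and cut $V_{k,e}$ into pieces of $\pi_k(e,f)n$ bits. Join the pieces with index $f$ into an $n$-bit string $C_{k,f}$. All nodes of $\mathcal T_f\setminus k$ know this string.

**Shuffle Method:** As in [2], [3], cut $C_{k,f}$ into $r-1$ equal parts $C^j_{k,f}$, indexed by $j\in\mathcal T_f\setminus k$. For each file $f$, every node $j\in\mathcal T_f$ sends $\bigoplus_{k\in\mathcal T_f\setminus j}C^j_{k,f}$.

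### C. Achievable Communication Load

**Theorem 1.** System (2) is solvable for every $k$ if and only if $G$ is negatively dependent. If $G$ is negatively dependent and $r$-uniform with $r\ge2$, then $L(G,\gamma)\le L_{\rm c}(G)$.

*Proof:* See Appendix A. ∎

**Remark 1.** Negative dependence can thus be tested with $K$ maximum flow computations. After normalization, a solution of (2) is a coupling $(\mathcal T^1,\mathcal T^0)$ of the laws of $\mathcal T$ given $k\in\mathcal T$ and given $k\notin\mathcal T$, with $\mathcal T^1\setminus k\subseteq\mathcal T^0$.

**Remark 2.** Interleaving preserves negative dependence [13, Proposition 2.7]: couple the coordinate of $k$ and keep the others unchanged. Every 1-uniform mapping has the property, so every hypercuboid has it. So does the mapping of [2], by replacing $k$ with a random node outside the group. Feder and Mihail [15] proved the property for the uniform spanning tree of any connected graph.

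### D. Necessity

Call a mapping *balanced* if $\sum_{k\in\mathcal T_f}\gamma_k$ does not depend on $f$. This holds whenever the nodes form classes of equal storage and each class holds a fixed number of copies of every file. In particular, all homogeneous $r$-uniform mappings are balanced.

**Theorem 2.** Let $G$ be balanced and $r$-uniform, with $0<\mu\le\mu_k\le1-\mu$ for all $k$. Suppose that $L(G,\gamma)\le(1+\epsilon)/\Gamma$, where $\epsilon\ge0$. Then every monotone event of size $\sigma$ satisfies
$$\delta(k,\mathcal A)\le\frac{\sigma+1}{\mu^2}\left(\epsilon+\frac{\sigma+1}{\mu(r+1)}\right).$$

*Proof:* See Appendix C. ∎

At the hypercuboid load, $\epsilon=1/(r-1)$ and the bound is $O(\sigma^2/(\mu^3r))$. For fixed $\mu$, no event of size $o(\sqrt r)$ can violate negative dependence by a constant, even at a single node.

## IV. Interleaved Computing Approach

### A. Seven-Node Example

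Let $G_7$ have node set $\mathbb Z_7$ and 14 files, with node groups $\{i,i+1\}$ and $\{i,i+2\}$. Then $\mu_k=2/7$ and $\Gamma=14/5$. Any two nodes are negatively correlated, since $1/14<4/49$.

Nevertheless, request matching fails at node 0, because no group containing 0 can accept a request from file $\{3,4\}$. Let $\mathcal A$ be the event that $\mathcal T$ meets $\{1,2,5,6\}$. Then $\delta(0,\mathcal A)=1-9/10=1/10$. We will show that no other shuffle repairs this defect in $G_7^P$ when $P$ is large.

### B. General Interleaved Scheme

We use two auxiliary problems, in which the messages may be arbitrary functions of all blocks.

**Definition 3.** A *server shuffle* of rate $b$ sends one message of at most $bnN$ bits to all nodes. A *local shuffle* of rate $b$ has one message $U_f$ of at most $bn$ bits for each file, and $U_f$ is heard only by $\mathcal T_f$. In both cases, node $k$ must recover $W_k$ from $Z_k$ and what it hears. The infimal rates are $\beta(G,\omega)$ and $\lambda(G,\omega)$, respectively. Set
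$$\kappa(G)=\sup_\omega\frac{|\omega|}{\lambda(G,\omega)}.$$

A server can simulate the nodes, so $\beta(G,\omega)\le|\omega|L(G,\omega)$. Both rates scale linearly with $\omega$. They do not change when every file is repeated equally often, since the copies can be merged or served in parallel. They are also defined for subnetworks that violate the standing assumptions of Section II.

Local shuffles extend the star row condition of [7] to arbitrary codes. They are locally decodable index codes [16] whose query sets are dictated by the mapping. The next construction adapts that of [7], using senders without functions as in [8].

**Function Assignment:** Choose a sending network $G_q$ and give it no functions. For $p\ne q$, choose $\omega^{(p)}$ with $\lambda(G_p,\omega^{(p)})<1$. By repetition and padding, these networks have local shuffles with a common $n$ and with $n$-bit messages.

**Shuffle Method:** The files obtained from $x$ by varying coordinate $p$ form a *line*, which is a copy of the library of $G_p$. Apply the local shuffle of $G_p$ on each such line, and let $U_x^p$ be its message at $x$. For each $x$, one node of $G_q$ that maps $x$ broadcasts $\bigoplus_{p\ne q}U^p_x$.

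### C. Optimality

This scheme is optimal to first order when many networks from a fixed finite list are interleaved.

**Theorem 3.** Let $G_1,\dots,G_P$, with $P\ge2$, be any mappings whose storage fractions are at least $\mu>0$. With $\kappa_p=\kappa(G_p)$,
$$\sum_p\kappa_p-\min_p\kappa_p\ \le\ \frac1{L^*(G_1\times\dots\times G_P)}\ \le\ \sum_p\kappa_p+\frac{1-\mu}{\mu}\max_p\kappa_p .$$
In particular, $\lim_{P\to\infty}P\,L^*(G^P)=1/\kappa(G)$.

*Proof:* See Appendix D. ∎

Our main result identifies when $\kappa$ reaches the value $\Gamma$ that appears in the hypercuboid load.

**Theorem 4.** For every mapping, $\kappa(G)\le\Gamma$, with equality if and only if $G$ is negatively dependent. If an event of size $\sigma$ has $\delta(k,\mathcal A)>0$, then
$$\kappa(G)\le\Gamma-\mu_k\,\delta(k,\mathcal A)/\sigma.$$
Consequently, the following hold for an $r$-uniform mapping $G$.

1. If $G$ is negatively dependent, then $L(G^P,\gamma)\le L_{\rm c}(G^P)$ for all $P\ge2$.
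2. Otherwise, $\displaystyle\lim_{P\to\infty}\frac{L^*(G^P)}{L_{\rm c}(G^P)}=\frac{\Gamma}{\kappa(G)}>1$.

*Proof:* See Appendix E. ∎

Statement 2 covers nonlinear shuffles and all function assignments, including those that treat the copies differently.

## V. Discussions

### A. Number of Files

The hypercuboid uses $\prod_im_i$ files, which [3] proposes as a benchmark. Among the mappings in statement 1 of Theorem 4 with the same storage profile, this number cannot be improved.

**Theorem 5.** A negatively dependent mapping has at least $\prod_k\mu_k^{-\mu_k}$ distinct node groups, and hence at least that many files. If it is $r$-uniform, its number of node groups equals this bound if and only if it is a hypercuboid.

*Proof:* See Appendix F. ∎

The entropy inequality behind this bound was proved for log-concave distributions in [17].

### B. Other Designs

The resolvable design of [4] has the files $x\in\mathbb Z_m^r$ with $\sum_ix_i=0$, and node $(i,a)$ maps those with $x_i=a$. It attains $L_{\rm c}$. However, any $r-1$ members of a group determine the last. The event generated by the sets $\mathcal T_f\setminus k$, for $f\in\mathcal M_k$, therefore has $\delta=1$.

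This has two consequences. First, some dependence on $\sigma$ in Theorem 2 is unavoidable. Second, interleaving many resolvable designs from a fixed finite list loses a constant factor. This rules out one natural route to the heterogeneous extension of [4] that is left open in [3].

The node groups of [2] and [3] are the bases of uniform and partition matroids. Matroid structure alone is not enough. Seymour and Welsh [18] found a matroid in which two elements of a uniformly random basis are positively correlated, and statement 2 of Theorem 4 applies to it.

### C. Comparison with Known Lower Bounds

Fix an order of the nodes. The permutation bound counts the blocks $V_{j,f}$ such that neither $j$ nor any earlier node maps $f$. When all other blocks are fixed, the nodes decode these blocks in turn. Their total length is therefore a lower bound, even for server shuffles.

For $G_7$, Appendix E gives $\kappa\le69/25$. Thus $G_7^P$ misses the hypercuboid load by an asymptotic factor of at least $70/69$. Under the assignment $\gamma$, the counting bound gives only $1/(P\Gamma)$. We check that the permutation bound does no better.

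Let $e_l$ count the files of $G_7$ missed by the first $l$ nodes of any order. Then $e_0=14$, and $(e_1,\dots,e_7)\le(10,7,5,3,1,0,0)$ entrywise. Hence the partial sums of $d_l=e_{l-1}-e_l-\frac25e_l$, which equal $14-e_l-\frac25\sum_{i=1}^le_i$, are nonnegative.

Now order the nodes of $G_7^P$, and let $q_i$ be the fraction of files missed by the first $i$ nodes. The permutation bound is $\frac1{P\Gamma}\cdot\frac25\sum_{i\ge1}q_i$, and
$$1-\tfrac25\sum_{i\ge1}q_i=\sum_{i\ge1}\big(q_{i-1}-q_i-\tfrac25q_i\big).$$
The terms belonging to one copy are its numbers $d_l/14$, multiplied by nonnegative, nonincreasing weights from the other copies. Summation by parts shows that their sum is nonnegative. So the permutation bound never exceeds $1/(P\Gamma)$.

## VI. Conclusions and Future Directions

Among mappings that store all files equally often, negative dependence is exactly what allows repeated interleaving at the hypercuboid load. The hypercuboid is the smallest such mapping for its storage profile. Two questions remain open. The first is to compute $\kappa(G)$ when $G$ is not negatively dependent. The second is to close the gap, for networks without product structure, between the sufficient condition of Theorem 1 and the necessary condition of Theorem 2.

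## Appendix A: Proof of Theorem 1

The first claim is an instance of Strassen's theorem [14]. View (2) as a transportation problem, with supply $\gamma_k$ at each $e\notin\mathcal M_k$ and demand 1 at each $f\in\mathcal M_k$. Both totals equal $\mu_kN$.

Suppose that $G$ is negatively dependent. For nonempty $F\subseteq\mathcal M_k$, let $\mathcal A$ be generated by the sets $\mathcal T_f\setminus k$ with $f\in F$. The supply adjacent to $F$ is
$$\gamma_k(1-\mu_k)N\Pr(\mathcal A\mid k\notin\mathcal T)\ge\mu_kN\Pr(\mathcal A\mid k\in\mathcal T)\ge|F|.$$
By the max-flow min-cut theorem, a rational solution exists. Conversely, the coupling of Remark 1 gives $\delta(k,\mathcal A)\le0$.

In the shuffle, node $j$ knows every term that it sends. Node $k\in\mathcal T_f\setminus j$ knows all those terms except $C^j_{k,f}$. It therefore recovers every $C_{k,f}$, and hence $W_k$. In total $Nrn/(r-1)$ bits are sent, and $QNT=\Gamma nN$. ∎

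## Appendix B: Three Lemmas

The first lemma shows that an efficient local shuffle forces negative dependence.

**Lemma 1.** Let $b\ge\lambda(G,\omega)$ and $s_j=b\mu_j-\omega_j(1-\mu_j)$. Empty node groups are allowed. Then all $s_j\ge0$, and every monotone event for $k$ satisfies
$$b\mu_k\,\delta(k,\mathcal A)\le s_k+\sum_{i=1}^c\sum_{j\in S_i}s_j. \tag{3}$$

*Proof:* By continuity, we may assume that a local shuffle of rate $b$ exists. Measure entropy in units of $nN$ bits. Node $j$ decodes $W_j$, which is independent of $Z_j$. Hence
$$0\le H(U_{\mathcal M_j}\mid Z_j,W_j)=H(U_{\mathcal M_j}\mid Z_j)-H(W_j)\le s_j. \tag{4}$$

If some $S_i$ is empty, then $\delta=0$ and we are done. Otherwise, let $a_1$ and $a_0$ be the probabilities of $\mathcal A$ given $k\in\mathcal T$ and given $k\notin\mathcal T$. Let $B$ consist of the blocks $V_{k,e}$ with $e\notin\mathcal M_k$ and with $\mathcal T_e$ containing no $S_i$. A bar will denote the complementary set of blocks. We have
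$$H(B)=(b\mu_k-s_k)(1-a_0)\ge b\mu_k(1-a_0)-s_k. \tag{5}$$

Let $U^{(i)}$ consist of the messages $U_f$ with $\mathcal T_f\supseteq S_i$. Node $k$ hears $\mu_k(1-a_1)N$ messages that lie in no $U^{(i)}$. It decodes $B$, and $Z_k\subseteq\bar B$. Therefore
$$H(B)\le H(U_{\mathcal M_k}\mid\bar B)\le b\mu_k(1-a_1)+\sum_iH(U^{(i)}\mid\bar B). \tag{6}$$

Fix $i$. Each block of $B$ is unknown to some node of $S_i$. So we can partition $B$ into sets $B_j$, for $j\in S_i$, with $B_j$ disjoint from $Z_j$. Since $j\ne k$, it is also disjoint from $W_j$. Then
$$H(U^{(i)}\mid\bar B)=\sum_{j\in S_i}I(U^{(i)};B_j\mid\bar B,B_{<j})\le\sum_{j\in S_i}I(U^{(i)};B_j\mid\bar B_j)\le\sum_{j\in S_i}H(U_{\mathcal M_j}\mid Z_j,W_j).$$
The first inequality holds because the blocks are independent. The second holds because node $j$ hears all of $U^{(i)}$ and $\bar B_j$ contains $Z_j$ and $W_j$. Combining this with (4)–(6) gives (3). ∎

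The second lemma is a zero-error form of the multivariate covering lemma [19, Ch. 8]. Errors are removed by translation, a standard device in index coding [20].

**Lemma 2.** Let $V$ be uniform on $\mathbb F_2^\ell$, and let $(V,D_1,\dots,D_m)$ have a finite distribution with rational probabilities. Each receiver knows some coordinates of $V$ and observes a nonempty subset of the $D_i$. From these it can compute the coordinates that it requests. Suppose that
$$\sum_{i\in I}R_i\ge\sum_{i\in I}H(D_i)-H(D_I\mid V)\quad\text{for all }I\subseteq[m]. \tag{7}$$
Then, for every $\epsilon>0$ and arbitrarily large $t$, any $t$ values of $V$ can be encoded into $m$ messages of at most $t(R_i+\epsilon)$ bits. Each receiver decodes without error, using message $i$ in place of $D_i$.

*Proof:* Let $t$ be a multiple of all the denominators. Draw $v$ uniformly from the length-$t$ type class of $V$. Independently, for each $i$, draw $M_i=\lceil2^{t(R_i+\epsilon/2)}\rceil$ independent uniform words from the type class of $D_i$. Call a choice of one index for each $i$ *good* if the chosen words and $v$ have exactly the joint type of $(V,D_1,\dots,D_m)$.

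The probability that $v$ and the chosen words with $i\in I$ have the correct joint type is
$$p_I=2^{-t\left(\sum_{i\in I}H(D_i)-H(D_I\mid V)\right)+O(\log t)},\qquad p_\emptyset=1.$$
By symmetry under permutations of the $t$ positions, two choices that agree exactly on $I$ are both good with probability $p_{[m]}^2/p_I$. By (7), the number $Y$ of good choices satisfies
$$\frac{\mathbb E Y^2}{(\mathbb EY)^2}\le\sum_{I\subseteq[m]}\frac1{p_I\prod_{i\in I}M_i}=1+o(1).$$
Thus $\Pr(Y>0)\to1$. Fix words for which at least half of the type class of $V$ has a good choice. This set of sequences has density $\nu\ge t^{-O(1)}$ in $\mathbb F_2^{\ell t}$.

A given point is missed by $\lceil(\ell t+1)/\nu\rceil$ random translates of this set with probability less than $2^{-\ell t}$. So some family of that many translates covers the space.

The encoder shifts its input into the set and finds a good choice. Message $i$ carries the $i$th index and the name of the shift, which takes $O(\log t)$ bits. Each receiver shifts its known coordinates, decodes position by position, and undoes the shift. ∎

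The third lemma extracts a local shuffle for a set $A$ of nodes from any shuffle of the whole network. The idea is to use the IVs of the other nodes as carriers, since the IVs of a file are visible exactly to its node group.

Let $(G_A,\omega_A)$ be obtained by deleting the nodes outside $A$. A *cell* is a class of files with the same value of $\mathcal T_f\cap A$.

**Lemma 3.** Let $A$ be nonempty, with $\mu_k\ge\mu>0$ for $k\in A$, and let $b\ge0$. Suppose that, for every nonempty union $J$ of cells, the nodes outside $A$ with the library restricted to $J$ need server rate at least $b$. Then
$$\beta(G,\omega)\ge(1-\mu)b+\mu\,\lambda(G_A,\omega_A).$$

*Proof:* Take a server shuffle of rate $\rho$ with message $E$. Let $V$ collect the blocks $V_{k,f}$ with $k\in A$. For a cell $C$, let $Y_C$ collect the blocks $V_{j,f}$ with $j\notin A$ and $f\in C$.

Let $I$ be a set of cells, and let $J$ be the union of the others. For any fixed values of $V$ and $Y_I$, the message $E$ serves the nodes outside $A$ on $J$. Lemma 2 with $m=1$ compresses it to its entropy. The hypothesis therefore gives
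$$H(E\mid V,Y_I)\ge bn|J|. \tag{8}$$
Taking $I=\emptyset$ shows that $\rho\ge b$.

Now apply Lemma 2 to $V$ and the variables $E$ and $Y_C$, with rates $(\rho-b)nN$ and $bn|C|$. The receivers are the nodes of $A$. Node $k$ knows its blocks of $V$ and observes $E$ and the $Y_C$ with $C\subseteq\mathcal M_k$. It thus has all of $Z_k$ and can decode.

For a collection of variables $Y_C$ alone, the right side of (7) is zero. For $E$ together with $Y_I$, by (8) it is
$$H(E)-H(E\mid V,Y_I)\le\rho nN-bn|J|=(\rho-b)nN+\sum_{C\in I}bn|C|.$$
So (7) holds.

Divide the resulting message for each cell evenly among its files. Encode the message that replaces $E$ with an $(N,\lceil\mu N\rceil)$ MDS code, and attach one symbol to each file. Every node of $A$ hears enough symbols to recover it. As $\epsilon\to0$ and $t\to\infty$, we obtain local shuffles showing that $\lambda(G_A,\omega_A)\le b+(\rho-b)/\mu$. Finally, let $\rho$ tend to $\beta(G,\omega)$. ∎

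## Appendix C: Proof of Theorem 2

Let $A=\{k\}\cup S_1\cup\dots\cup S_c$ and $\Gamma_A=\sum_{j\in A}\gamma_j$. Since $|A|\le\sigma+1$ and $\gamma_j\le1/\mu-1$, we have $1+\Gamma_A\le(\sigma+1)/\mu$.

By balance, $\sum_{j\notin\mathcal T_f}\gamma_j$ does not depend on $f$. It thus equals its average, $\sum_j\gamma_j(1-\mu_j)=r$. So the nodes outside $A$ request at least $(r-\Gamma_A)n$ bits from each file.

Order these nodes at random. The permutation bound of Section V-C counts each requested block with probability at least $1/(r+1)$. The hypothesis of Lemma 3 therefore holds with
$$b=\max\left\{0,\frac{r-\Gamma_A}{r+1}\right\}\le1.$$

Put $\eta=\epsilon+\frac{\sigma+1}{\mu(r+1)}$. Since $\beta(G,\gamma)\le1+\epsilon\le b+\eta$, Lemma 3 gives $\lambda(G_A,\gamma_A)\le1+\eta/\mu$.

Apply Lemma 1 to $G_A$ at this rate. Then $s_j=\eta\mu_j/\mu\le\eta/\mu$. If $\delta(k,\mathcal A)>0$, inequality (3) yields $\mu\,\delta(k,\mathcal A)\le(\sigma+1)\eta/\mu$, as required. ∎

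## Appendix D: Proof of Theorem 3

*Achievability.* A node of $G_p$ that maps $x$ also maps every line through $x$ in a direction other than $p$. So the sender in Section IV-B can form its XOR, and a node of $G_p$, $p\ne q$, that maps $x$ can extract $U^p_x$. It then decodes line by line.

The load is $1/\sum_{p\ne q}|\omega^{(p)}|$. Let $|\omega^{(p)}|$ tend to $\kappa_p$, and choose $q$ with the smallest $\kappa_q$.

*Converse.* Take any assignment with $|\omega|=1$, and let $\omega^{(p)}$ be its part on $G_p$. Put $a_p=\lambda(G_p,\omega^{(p)})$, and order the networks so that $a_1\ge\dots\ge a_P\ge a_{P+1}=0$. Let $\beta_p$ be the server rate of $G_p\times\dots\times G_P$ with these weights, and let $\beta_{P+1}=0$.

Apply Lemma 3 to this product, with $A$ the nodes of $G_p$. On a union of cells, the other nodes see $G_{p+1}\times\dots\times G_P$ with all files repeated equally often. Hence $\beta_p\ge\mu a_p+(1-\mu)\beta_{p+1}$. Iterating gives
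$$L(G_1\times\dots\times G_P,\omega)\ge\beta_1\ge\sum_{t=1}^P(a_t-a_{t+1})\big(1-(1-\mu)^t\big).$$
By the definition of $\kappa_p$,
$$1\le\sum_p\kappa_pa_p=\sum_{t=1}^P(a_t-a_{t+1})(\kappa_1+\dots+\kappa_t).$$
Comparing the two sums term by term, we obtain
$$\frac1{L}\le\max_t\frac{\kappa_1+\dots+\kappa_t}{1-(1-\mu)^t}\le\max_t\,(\kappa_1+\dots+\kappa_t)\Big(1+\frac{1-\mu}{\mu t}\Big).$$
The last step uses $(1-\mu)^{-t}\ge1+t\mu/(1-\mu)$. The stated bound follows. ∎

## Appendix E: Proof of Theorem 4

Fix $\omega$ and apply Lemma 1 with $b=\lambda(G,\omega)$. This rate is positive, because $\omega\neq0$ and all $s_j\ge0$. We have
$$\Gamma-\frac{|\omega|}{b}=\sum_j\frac{s_j}{b(1-\mu_j)}\ge\frac1b\sum_js_j\ge0. \tag{9}$$
Thus $\kappa\le\Gamma$.

If $\delta(k,\mathcal A)>0$, then $\sigma\ge1$ and the right side of (3) is at most $\sigma\sum_js_j$. So (9) gives $\kappa\le\Gamma-\mu_k\delta(k,\mathcal A)/\sigma$. For $G_7$, each $s_j$ occurs at most once in (3). The equality in (9) then gives the sharper bound $\Gamma-\kappa\ge\frac25\cdot\frac1{10}$ used in Section V-C.

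If $G$ is negatively dependent, the messages $U_f=\bigoplus_{k\in\mathcal T_f}C_{k,f}$ form a local shuffle of rate 1 for $\omega=\gamma$. Hence $\kappa=\Gamma$.

Finally, $G^P$ is $Pr$-uniform and $L_{\rm c}(G^P)=\frac{Pr}{Pr-1}\cdot\frac1{P\Gamma}$. Statement 1 follows from Remark 2 and Theorem 1. Statement 2 follows from Theorem 3. ∎

## Appendix F: Proof of Theorem 5

Write $\mu^S=\prod_{k\in S}\mu_k$. For $k\notin S$, negative dependence gives
$$\Pr(S\cup k\subseteq\mathcal T)\le\mu_k\Pr(S\subseteq\mathcal T). \tag{10}$$
By induction, $\Pr(\mathcal T=S)\le\mu^S$. The number $X$ of node groups therefore satisfies
$$\log X\ge H(\mathcal T)\ge\mathbb E\log\frac1{\mu^{\mathcal T}}=\sum_k\mu_k\log\frac1{\mu_k}.$$
For a hypercuboid, both ends equal $\sum_i\log m_i$.

Conversely, suppose that equality holds and $G$ is $r$-uniform. Then all groups are equally likely, and $\Pr(\mathcal T=S)=\mu^S$ for each group $S$. Build $S$ one node at a time, starting from any two of its members. Every use of (10) must be tight. So any two nodes in a common group satisfy $\Pr(j,k\in\mathcal T)=\mu_j\mu_k$.

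Let $\mathcal K(k)$ consist of $k$ and the nodes that share no file with $k$. In the coupling of Remark 1, a node $j\notin\mathcal K(k)$ belongs to each of $\mathcal T^1$ and $\mathcal T^0$ with probability $\mu_j$. Since $\mathcal T^1\setminus k\subseteq\mathcal T^0$, the two sets agree outside $\mathcal K(k)$. Now $\mathcal T^1$ has exactly $r-1$ nodes there. Hence every group meets $\mathcal K(k)$ exactly once, and $\sum_{j\in\mathcal K(k)}\mu_j=1$.

It follows that $\mathcal K(k)\subseteq\mathcal K(j)$ for each $j\in\mathcal K(k)$. Both sets have total storage 1, so they coincide. These sets thus partition the nodes into $r$ classes, and every group is a transversal of the classes.

The sum of $\mu^S$ over all transversals is 1, and so is the sum over all groups. Every transversal is therefore a group. Since the groups are equally likely, $\mu_j$ is constant on each class. Thus $G$ is a hypercuboid. ∎
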